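\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{A short proof of the bootstrap uniform central limit theorem\\ for Harris recurrent Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Cio\l{}ek's uniform central limit theorem for the approximate regenerative block bootstrap. Keeping a suitable half of the regeneration times cuts the trajectory into i.i.d.\ cycles, which are refined both by the true blocks and by the estimated ones. The two families of blocks can then be compared by the law of large numbers, and the rest of the argument uses only textbook facts about independent variables. Bounded and unbounded classes of functions are treated together. Second moments suffice, and no rate is required of the estimator of the transition density.
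\end{abstract}

\noindent\textbf{MSC:} Primary 62G09; secondary 62G20, 60J05.\\
\textbf{Keywords:} Bootstrap, Markov chains, Nummelin splitting, thinning, empirical processes, entropy.

\section{Introduction}

Efron's (1979) bootstrap resamples independent observations. A Markov chain with an atom supplies independent objects of its own, the blocks between visits to the atom, and Datta and McCormick (1993) studied the bootstrap based on them. For a Harris chain without an atom, the splitting technique of Nummelin (1978) provides such blocks, but their construction involves the unknown transition density. Bertail and Cl\'emen\c{c}on (2006) substituted an estimator for it. They proved that the resulting approximate regenerative block bootstrap (ARBB) is valid for the mean of one function.

Results that are uniform over a class of functions were obtained by Radulovi\'c (2004) for countable chains and by Gorst-Rasmussen and B\o{}gsted Hansen (2009) for regenerative sequences. The uniform central limit theorem for the ARBB is the main result of Cio\l{}ek (2016, Theorem 4.2). More recently, Choi and Cio\l{}ek (2025) gave finite-sample bounds for a Gaussian multiplier variant, for VC type classes and under exponential moments. The estimated blocks are dependent, because every cut depends on the whole sample. Both of the last two papers deal with this through the work of Bertail and Cl\'emen\c{c}on, which rests on quantitative coupling estimates. The proof in Cio\l{}ek (2016) also calls on the uniform central limit theorem of Levental (1988) and on the bootstrap theorem of Gin\'e and Zinn (1990).

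The proof given here uses none of these results. Its main point is that a regeneration which occurs with a wide margin survives every small error in the density, however that error depends on the data. Such regenerations are common to the true and the estimated splitting, and they confine each disagreement to one member of an i.i.d.\ sequence of cycles. This replaces the coupling estimates by one application of the law of large numbers (Proposition~\ref{compare}). The idea of coupling the two splittings belongs to Bertail and Cl\'emen\c{c}on; we have not seen the common cycles used before.

The other ingredients are known. The bound on covering numbers of block sums goes back to Levental (1988); see Lemma 2 of Bertail and Portier (2019), who also bound a random number of blocks by $n$, as we do. The random index is removed by the argument of Anscombe (1952). Treating the bootstrap as sampling from a deterministic sequence of laws is a classical device; see Sheehy and Wellner (1992) and van der Vaart and Wellner (1996, Section 2.8.3).

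Section~\ref{prelim} sets up the splitting. Section~\ref{boot} describes the ARBB and compares the estimated blocks with the true ones. Section~\ref{main} contains the theorem and its proof. A standard moment bound is proved in the Appendix. Numbered statements of Cio\l{}ek (2016) and of Bertail and Portier (2019) are quoted from the arXiv versions.

\section{Preliminaries}\label{prelim}

The framework is that of Cio\l{}ek (2016, Section 2.2). Let $X=(X_i)_{i\ge0}$ be a positive Harris recurrent chain on a countably generated space $(E,\mathcal E)$, with initial law $\nu$, invariant probability $\mu$ and transition density $p(x,y)$ with respect to a $\sigma$-finite measure $\lambda$. We fix a small set $S$ with $\mu(S)>0$, a number $\delta\in(0,1)$ and a probability measure $\Phi$ whose density $\phi$ vanishes off $S$, such that
\[
p(x,\cdot)\ge\delta\phi\quad\lambda\text{-a.e., for every }x\in S.
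\]
We write $\tau_S=\inf\{i\ge1:X_i\in S\}$, and $\|\cdot\|_Q$ for the norm of $L_2(Q)$. For a block $B=(x_1,\dots,x_k)$ and a function $f$ on $E$, put
\[
l(B)=k,\qquad f'(B)=f(x_1)+\dots+f(x_k).
\]
Probabilities of nonmeasurable events are outer probabilities.

\subsection{The splitting technique with uniform marks}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of $X$. Define
\begin{equation}\label{marks}
q_i=\II\{X_i\in S\}\,\frac{\delta\phi(X_{i+1})}{p(X_i,X_{i+1})},
\qquad V_i=U_i/q_i\in(0,\infty].
\end{equation}
Almost surely $q_i\le1$ and $V_i\ne1$. We call $V_i$ the \emph{mark} of time $i$. Given $\cA_i=\sigma(X_0,\dots,X_i,V_1,\dots,V_{i-1})$, the law of $(V_i,X_{i+1})$ depends only on $X_i$. Integrating $tq_i$ against the transition density gives
\begin{equation}\label{split}
\PP_\nu(V_i<t,\ X_{i+1}\in A\mid\cA_i)=t\,\delta\,\II\{X_i\in S\}\,\Phi(A),\qquad 0<t\le1,\ A\in\mathcal E.
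\end{equation}
So, given $\cA_i$ and the event $V_i<1$, the mark $V_i$ is uniform on $(0,1)$ and the chain restarts from $\Phi$ independently of it. The times $\tau(1)<\tau(2)<\cdots$ at which $V_i<1$ are Nummelin's regeneration times. By the strong Markov property the blocks
\[
B_j=(X_{\tau(j)+1},\dots,X_{\tau(j+1)}),\qquad j\ge1,
\]
taken together with their marks, are i.i.d., and the last mark $V_{\tau(j+1)}$ is uniform and independent of $B_j$.

Let $P$ be the law of $B_1$, let $\beta=Pl<\infty$, and let $l_n$ be the number of regeneration times up to $n$. Kac's formula and the law of large numbers give
\begin{equation}\label{kac}
Pf'=\beta\,\mu(f)\quad(f\in L_1(\mu)),\qquad l_n/n\to1/\beta\quad\text{a.s.}
\end{equation}

\subsection{Pseudo-regeneration blocks}

Let $p_n$ be an estimator of $p$ computed from $X_1,\dots,X_{n+1}$, and define $\hat q_i$ as in \eqref{marks} with $p_n$ in place of $p$. As usual, $p_n$ is taken positive and such that $\hat q_i\le1$ at the observed transitions. Given the data, the approximate splitting selects each time $i\le n$ independently with probability $\hat q_i$. We may realize this selection by taking as \emph{pseudo-regeneration times} those $i\le n$ for which $U_i<\hat q_i$. The blocks between consecutive pseudo-regeneration times are denoted by $\hat B_1,\dots,\hat B_m$; the two end pieces are discarded. Note that $m\le n$. The error of the estimator will enter only through
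\[
\epsilon_n=\max\{|\hat q_i/q_i-1|:\ i\le n,\ q_i>0\},\qquad \max\emptyset=0.
\]

\section{Bootstrap method for Harris recurrent Markov chains}\label{boot}

\subsection{ARBB method}

Let $\hat P_n=m^{-1}\sum_{j\le m}\delta_{\hat B_j}$. Draw $B_1^*,B_2^*,\dots$ independently from $\hat P_n$, and keep them as long as their total length is at most $n$. The number and the total length of the retained blocks are
\[
r=\max\Big\{k:\sum_{j\le k}l(B_j^*)\le n\Big\},\qquad n^*=\sum_{j\le r}l(B_j^*).
\]
The ARBB empirical process is
\[
\ZZ_n^*(f)=\sqrt{n^*}\,\Big(\frac1{n^*}\sum_{j\le r}f'(B_j^*)-\hat\mu_n(f)\Big),
\qquad\text{where}\quad \hat\mu_n(f)=\frac{\hat P_nf'}{\hat P_nl}.
\]
We set $\ZZ_n^*=0$ if $m=0$. The symbols $\PP^*$ and $\EE^*$ refer to the resampling, with the blocks $\hat B_j$ held fixed. Since $r\le n$, only $B_1^*,\dots,B_n^*$ matter, and $\PP^*$ lives on a finite set.

\subsection{Comparison of true and pseudo-regeneration blocks}

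\begin{proposition}\label{compare}
Let $F:E\to[1,\infty)$ be measurable and put $L=F'$. If $PL^2<\infty$ and $\epsilon_n\to0$ in probability, then
\[
\frac1n\max_{j\le m}L(\hat B_j)^2
\qquad\text{and}\qquad
\sup_{|\psi|\le L^2}\frac1n\Big|\sum_{j\le m}\psi(\hat B_j)-\sum_{j<l_n}\psi(B_j)\Big|
\]
tend to $0$ in probability.
\end{proposition}

\begin{proof}
Cut the path $X_1,X_2,\dots$ after each time $i$ with $V_i<1/2$. This gives an initial piece $C_0$ and further pieces $C_1,C_2,\dots$, all of which we call cycles. Together with their marks, $C_1,C_2,\dots$ are i.i.d. Each consists of $\kappa$ true blocks, where $\kappa$ is geometric with parameter $1/2$ and independent of the blocks. Hence
\[
\EE_\nu L(C_1)^2\le\EE_\nu\kappa^2\cdot PL^2<\infty .
\]
Let $M_k$ be the minimum of $|V_i-1|$ over the times $i$ of $C_k$. Then $M_k>0$ a.s.

Fix $\epsilon\in(0,1/2)$ and suppose that $\epsilon_n\le\epsilon$. A time $i\le n$ with $V_i<1-\epsilon$ is both a true and a pseudo-regeneration time, and a time with $V_i>1+\epsilon$ is neither. In particular both splittings cut at every end of a cycle up to time $n$, so every block of either kind lies within one cycle. Moreover, they produce the same blocks in $C_k$ unless $k=0$, or $C_k$ contains time $n$, or $M_k\le\epsilon$.

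Since $L$ is positive and additive, the blocks of either kind within $C_k$ satisfy $\sum L(B)^2\le L(C_k)^2$. Only cycles with $k\le n$ can start by time $n$. Therefore, when $\epsilon_n\le\epsilon$, both quantities in the statement are at most
\[
\frac4n\max_{0\le k\le n}L(C_k)^2+\frac2n\sum_{k=1}^nL(C_k)^2\,\II\{M_k\le\epsilon\}.
\]
By the law of large numbers, the first term tends a.s.\ to $0$ and the second to $2\EE_\nu[L(C_1)^2\II\{M_1\le\epsilon\}]$. This limit tends to $0$ with $\epsilon$ by dominated convergence.
\end{proof}

\section{Uniform bootstrap central limit theorem}\label{main}

Let $\cF$ be a class of functions on $E$ with a finite measurable envelope $F\ge1$. For a uniformly bounded class, $F$ is a constant and $L=F'$ is a multiple of the block length. Write $N(\epsilon,\cF,d)$ for the least number of $d$-balls of radius $\epsilon$ that cover $\cF$, and put
\[
N(\epsilon)=\sup_QN\big(\epsilon\|F\|_Q,\cF,L_2(Q)\big),\qquad J(a)=\int_0^a\sqrt{\log N(\epsilon)}\,d\epsilon,
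\]
where $Q$ ranges over the finitely supported probability measures. The class is \emph{permissible} if it can be indexed, jointly measurably, by an analytic subset of a compact metric space. Suprema over such a class are measurable after completion (Pollard, 1984, Appendix C).

We use three standard facts from empirical process theory.

\begin{itemize}
\item[(F1)] \emph{Uniform law of large numbers} (Pollard, 1984, Theorem II.24). Let $P_k$ be the empirical measures of an i.i.d.\ sequence with law $P$, and let $\Psi$ be a permissible class with a $P$-integrable envelope. If $\sup_kN(\epsilon,\Psi,L_1(P_k))<\infty$ a.s.\ for each $\epsilon>0$, then $\sup_{\psi\in\Psi}|P_k\psi-P\psi|\to0$ a.s.

\item[(F2)] \emph{Symmetrization and Dudley's bound} (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Let $R$ be the empirical measure of $n$ independent draws from a finitely supported law $Q$. Let $\cH$ be a pointwise bounded class containing $0$, and let $\theta=\sup_{h\in\cH}\|h\|_R$. Then, for a universal constant $c$,
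\[
\EE\sup_{h\in\cH}\sqrt n\,|Rh-Qh|\le c\,\EE\int_0^\theta\sqrt{\log N(s,\cH,L_2(R))}\,ds .
\]

\item[(F3)] \emph{Weak convergence in $l^\infty(\cF)$} (ibid., Theorems 1.5.4 and 1.5.7, Addendum 1.5.8, Section 1.12). Suppose that the finite-dimensional laws of bounded processes converge, and that the processes are asymptotically equicontinuous in probability for a totally bounded semimetric. Then they converge weakly to a tight limit with uniformly continuous paths. Weak convergence to a tight limit is equivalent to uniform convergence of expectations over the set $BL_1$ of $1$-Lipschitz functions $l^\infty(\cF)\to[-1,1]$.
\end{itemize}

\subsection{Main asymptotic results}

\begin{theorem}\label{clt}
Suppose that $\cF$ is permissible, $J(1)<\infty$, $PL^2<\infty$, and $\epsilon_n\to0$ in $\PP_\nu$-probability. Then
\[
\Delta_n:=\sup_{b\in BL_1}\big|\EE^*b(\ZZ_n^*)-\EE\, b(G)\big|\to0\quad\text{in }\PP_\nu\text{-probability}.
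\]
Here $G$ is a tight centred Gaussian process on $\cF$, with bounded paths that are uniformly continuous for the $L_2(\mu)$ metric, and with covariance
\begin{equation}\label{cov}
\EE\, G(f)G(g)=\beta^{-1}P\big[(f'-\mu(f)l)(g'-\mu(g)l)\big].
\end{equation}
\end{theorem}

Formula \eqref{cov} is the usual asymptotic covariance of the empirical process of the chain.

\begin{proof}
Adding the functions $1$ and $F$ to $\cF$ increases $N(\epsilon)$ by at most $2$. We may thus assume that $\cF'=\{f':f\in\cF\}$ contains $l$ and $L$.

\medskip\noindent\emph{Step 1. Reduction to deterministic blocks.}
Let $R$ be a finitely supported law on blocks. Define a finitely supported measure $Q$ on $E$ by $Qh=R[L\cdot(h/F)']$. The Cauchy--Schwarz inequality $(h')^2\le L\cdot(h^2/F)'$ gives $\|h'\|_R\le\|h\|_Q$, with equality for $h=F$. Normalizing $Q$ does not change the ratios $\|h\|_Q/\|F\|_Q$, so
\begin{equation}\label{cover}
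N\big(\epsilon\|L\|_R,\cF',L_2(R)\big)\le N(\epsilon).
\end{equation}

Let $\Psi$ consist of the products $uv$ in which each factor is an element of $\cF'$ or the constant $1$. This class is permissible and has envelope $L^2$. For functions bounded in absolute value by $L$ we have
\[
R|uv-\tilde u\tilde v|\le\|L\|_R\,(\|u-\tilde u\|_R+\|v-\tilde v\|_R).
\]
Truncating the centres in \eqref{cover} at $\pm L$, we get $N(2\epsilon RL^2,\Psi,L_1(R))\le(N(\epsilon)+1)^2$. The empirical means of $L^2$ over $B_1,B_2,\dots$ are a.s.\ bounded, so (F1) applies to the true blocks. Together with \eqref{kac} and Proposition~\ref{compare}, it gives
\[
D_n:=\frac1n\max_{j\le m}L(\hat B_j)^2+\sup_{\psi\in\Psi}\Big|\frac1n\sum_{j\le m}\psi(\hat B_j)-\frac{P\psi}\beta\Big|\to0\quad\text{in probability}.
\]

Both $D_n$ and $\Delta_n$ are functions of $n$ and of the list $(\hat B_1,\dots,\hat B_m)$. It suffices to prove that $\ZZ_n^*$ converges weakly to $G$ along every deterministic sequence of possible lists for which $n\to\infty$ and $D_n\to0$. Indeed, it then follows by contradiction that for each $\epsilon>0$ there is $\gamma>0$ such that
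\begin{equation}\label{transfer}
\Delta_n\le\epsilon+2\,\II\{D_n>\gamma\}\quad\text{for all large }n.
\end{equation}
Fix such a sequence. Taking $\psi=1$ shows that $m/n\to1/\beta$, and hence
\begin{equation}\label{det}
\sup_{\psi\in\Psi}|\hat P_n\psi-P\psi|\to0,\qquad 0\le n-n^*\le\max_{j\le m}L(\hat B_j)=o(\sqrt n).
\end{equation}
Put $T_k(f)=n^{-1/2}\sum_{j\le k}\{f'(B_j^*)-\hat P_nf'\}$. Since $\hat P_nf'=\hat\mu_n(f)\hat P_nl$, we have
\begin{equation}\label{repr}
\ZZ_n^*(f)=\sqrt{n/n^*}\,\{T_r(f)-\hat\mu_n(f)T_r(1)\}.
\end{equation}

\medskip\noindent\emph{Step 2. Finite-dimensional convergence of $T_r$.}
Let $k_n=\lfloor n/\hat P_nl\rfloor$. By \eqref{det}, the summands of $T_{k_n}$ tend uniformly to $0$ and its covariance tends to $\beta^{-1}\operatorname{Cov}_P(f',g')$. By Lindeberg's theorem, the finite-dimensional laws of $T_{k_n}$ converge to those of a centred Gaussian process $W$ with this covariance.

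As $r\le n$, Kolmogorov's inequality gives $n^*-r\hat P_nl=\sqrt n\,T_r(1)=O_{\PP^*}(\sqrt n)$. Hence $r-k_n=O_{\PP^*}(\sqrt n)$. The same inequality, applied on each side of $k_n$, gives for $t>0$
\[
\PP^*\big(|T_r(f)-T_{k_n}(f)|>t\big)\le\PP^*\big(|r-k_n|>n^{3/4}\big)+\frac{2\hat P_nL^2}{t^2n^{1/4}}\to0 .
\]
So $T_r$ has the same finite-dimensional limits as $T_{k_n}$.

\medskip\noindent\emph{Step 3. Equicontinuity of $T_r$.}
Let $\cF_\eta=\{f-g:f,g\in\cF,\ \|f-g\|_\mu<\eta\}$ and $\omega(\eta)=\sup_{h\in\cF_\eta}\|h'\|_P$. For $h\in\cF_\eta$ and $K>0$ we have $(h')^2\le2K|h|'+4L^2\II\{L>K\}$. By Kac's formula,
\[
\omega(\eta)^2\le2K\beta\eta+4P[L^2\II\{L>K\}],
\]
so $\omega(\eta)\to0$ as $\eta\to0$.

Write $R=\sum_{j\le m}w_j\delta_{\hat B_j}$ for the empirical measure of $B_1^*,\dots,B_n^*$, and let $\theta=\sup_{h\in\cF_\eta}\|h'\|_R$. Each $nw_j$ is binomial with parameters $n$ and $1/m$, so $\EE^*w_j^2\le m^{-2}+(nm)^{-1}\le2m^{-2}$. By Cauchy--Schwarz,
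\[
\|h'\|_R^2\le2\sum_{j\le m}w_jL(\hat B_j)\,|h'(\hat B_j)|\le2\Big(m\sum_{j\le m}w_j^2L(\hat B_j)^2\Big)^{1/2}\|h'\|_{\hat P_n}.
\]
Expanding $(f'-g')^2$ and using \eqref{det}, we see that $\|h'\|_{\hat P_n}\to\|h'\|_P$ uniformly in $h$. Therefore
\[
\limsup_n\EE^*\theta^2\le3\|L\|_P\,\omega(\eta).
\]

The sequence $\|T_k\|_{\cF_\eta}=\sup_{h\in\cF_\eta}|T_k(h)|$, $k\le n$, is a submartingale, and $r\le n$. By \eqref{cover}, the class $\{h':h\in\cF_\eta\}$ is covered by $N(\epsilon)^2$ balls of radius $2\epsilon\|L\|_R$ in $L_2(R)$. Apply Doob's inequality and then (F2), splitting the integral at $s=2a\|L\|_R$ with $a\in(0,1)$:
\[
t\,\PP^*\big(\|T_r\|_{\cF_\eta}>t\big)\le\EE^*\|T_n\|_{\cF_\eta}\le\sqrt2\,c\,\EE^*\Big[2\|L\|_RJ(a)+\theta\sqrt{\log N(a)}\Big].
\]
Here $\EE^*\|L\|_R\le\|L\|_{\hat P_n}\to\|L\|_P$. Letting $n\to\infty$, then $\eta\to0$, then $a\to0$, we obtain
\[
\lim_{\eta\to0}\limsup_n\PP^*\big(\|T_r\|_{\cF_\eta}>t\big)=0\qquad\text{for every }t>0.
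\]

\medskip\noindent\emph{Step 4. The limit.}
We have $\mu(F^2)\le PL^2/\beta<\infty$. Suppose that $k$ elements of $\cF$ are at mutual $L_2(\mu)$ distances greater than $2\epsilon\|F\|_\mu$. By the law of large numbers, the same holds with some empirical measure in place of $\mu$, so $k\le N(\epsilon)$. Thus $\cF$ is totally bounded in $L_2(\mu)$.

By (F3), $T_r$ converges weakly in $l^\infty(\cF)$ to a tight version of $W$ with uniformly continuous paths. By \eqref{det} and \eqref{kac}, $n^*/n\to1$ and $\hat\mu_n\to\mu$ uniformly on $\cF$. Now \eqref{repr} and Slutsky's lemma show that $\ZZ_n^*$ converges weakly to
\[
G(f)=W(f)-\mu(f)W(1).
\]
This tight Gaussian process has covariance \eqref{cov}, so its law does not depend on the sequence of lists. Its paths are bounded and uniformly continuous, because $f\mapsto\mu(f)$ is bounded and Lipschitz on $\cF$ for the $L_2(\mu)$ metric.
\end{proof}

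\begin{remark}
The conclusion also holds conditionally on $X_1,\dots,X_{n+1}$ alone: average \eqref{transfer} over the random choice of the pseudo-regeneration times.
\end{remark}

We now recover the statements of Cio\l{}ek (2016). Let $N_2(\epsilon,\cF)=\sup_QN(\epsilon,\cF,L_2(Q))$, with $Q$ as above.

\begin{corollary}\label{cor}
Suppose that
\begin{equation}\label{hyp}
\sup_{x\in S}\EE_x\tau_S^2<\infty,\qquad\inf_S\phi>0,\qquad\sup_{S\times S}|p_n-p|\to0\ \text{ in }\PP_\nu\text{-probability}.
\end{equation}
Let $\cF$ be permissible, with $\int_0^\infty\sqrt{\log N_2(\epsilon,\cF)}\,d\epsilon<\infty$. Suppose that $\cF$ is uniformly bounded or, more generally, that it has a finite measurable envelope $F_0$ with $P(F_0')^2<\infty$. Then the conclusion of Theorem~\ref{clt} holds.
\end{corollary}

\begin{proof}
The first condition in \eqref{hyp} gives $Pl^2<\infty$ (see the Appendix). Take $F=F_0+1$, with $F_0$ constant in the bounded case. Then $PL^2<\infty$, and $N(\epsilon)\le N_2(\epsilon,\cF)$ because $\|F\|_Q\ge1$. If $q_i>0$, then $(X_i,X_{i+1})\in S\times S$ and a.s.\ $p(X_i,X_{i+1})\ge\delta\inf_S\phi$. Hence
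\[
|q_i/\hat q_i-1|=\Big|\frac{p_n}{p}(X_i,X_{i+1})-1\Big|\le\frac{\sup_{S\times S}|p_n-p|}{\delta\inf_S\phi},
\]
and so $\epsilon_n\to0$ in probability.
\end{proof}

The three conditions in \eqref{hyp} follow respectively from the assumptions $\cH_2$ (moments of $\tau_S$ of order at least four), $\cH_4$ (the same lower bound on $\phi$) and $\cH_3$ (a mean square rate for $\sup_{S\times S}|p_n-p|$) of Cio\l{}ek (2016). Corollary~\ref{cor} therefore contains Theorem 4.2 of that paper. It also contains its Theorem 4.4 on unbounded classes, which assumes $P(F_0')^{2+\gamma}<\infty$ for some $\gamma>0$.

\begin{remark}
In the arXiv version of Cio\l{}ek (2016), equicontinuity is derived without chaining, from a bound of the form
\[
\PP\Big(\Big\|\sum_{j\le k}Y_j\Big\|>t\sqrt n\Big)\le k\,\PP\big(\|Y_1\|>t\sqrt n\big)
\]
for i.i.d.\ $Y_j$ and $k$ of order $n$. This bound is not valid in general. For random signs and $k=n$, the right side is eventually zero while the left side has a positive limit. This is why Step 3 uses (F2).
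\end{remark}

\section{Conclusion}

The true and the estimated splittings of a Harris chain refine, with probability tending to one, the same sequence of i.i.d.\ cycles. Hence the pseudo-regeneration blocks obey the same uniform law of large numbers as the true blocks, up to second moments, and the largest of them is negligible. The bootstrap needs nothing else from the data, since the resampled blocks are independent by construction. In particular, no moment condition on the initial law, no upper bound on the densities and no rate of estimation is required.

\section*{Appendix}

We prove the standard fact that $c_S=\sup_{x\in S}\EE_x\tau_S^2<\infty$ implies $Pl^2<\infty$. Start the chain with $X_1\sim\Phi$, so that $\tau(1)$ has the law of $l(B_1)$. Let $1=s_0<s_1<\cdots$ be the times of its visits to $S$, and define $\zeta$ by $\tau(1)=s_\zeta$. Then
\[
\tau(1)\le s_{\zeta+1}-1=\sum_{j\ge0}(s_{j+1}-s_j)\,\II\{\zeta\ge j\}.
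\]
The event $\{\zeta\ge j\}$ belongs to $\cA_{s_j}$, and by \eqref{split} it has probability $(1-\delta)^j$. The strong Markov property and Minkowski's inequality give
\[
\|l\|_P\le\sqrt{c_S}\,\sum_{j\ge0}(1-\delta)^{j/2}<\infty .
\]

\end{document}
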